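# One, Two, or Infinity: Samples per Objective in Distributionally Robust Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust multi-objective optimization (DR-MOO) trains one model on $m$ objectives, each evaluated under its own worst-case distribution. Without robustness, one sample per objective suffices to approach Pareto stationarity as $m$ grows. We determine when this property survives an $f$-divergence penalty. For every divergence with a locally smooth conjugate, the required number of samples per objective is one, two, or infinity. It is one exactly for the Kullback–Leibler (KL) divergence, and two exactly for a contaminated version of KL. For every other divergence, no algorithm succeeds with a bounded number, even on convex losses. The positive cases are specific to Pareto solutions: no divergence allows the equally weighted sum to be learned from bounded samples. We also find the optimal sample size for accuracy $\epsilon$. In fixed dimension it is $\tilde\Theta(1/(m\epsilon^2))$ plus a floor. The floor is $\Theta(\log(1/\epsilon))$ for smoothed CVaR, but $\tilde\Theta(\epsilon^{-2})$ for $\chi^2$ once the penalty falls below a sharp threshold.

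## 1 Introduction

Multi-task learning pools data: many small tasks can train a shared model that none could train alone (Baxter, 2000). To protect each task against its own distribution shift, Yang et al. (2026) introduced the problem

$$
\min_{\theta\in\mathbb R^n}\Phi(\theta)=[\phi^1(\theta),\dots,\phi^m(\theta)],\qquad 
\phi^i(\theta)=\sup_{\mathbb Q}\big\{\mathbb E_{\mathbb Q}\,\ell^i(\theta;\xi)-\lambda D_f(\mathbb Q|\mathbb P^i)\big\}.
$$

Their Double-Clip MGDA reaches an $\epsilon$-Pareto-stationary point with $\mathcal O(\epsilon^{-4})$ samples from every objective, drawn in batches of size $\mathcal O(\epsilon^{-2})$. This guarantee does not improve with $m$, and it has the same form for all divergences with a smooth conjugate.

The obstacle to pooling is that every objective has a private dual variable, about which the other objectives carry no information. The errors in these variables produce a bias that averaging does not remove. However, Pareto stationarity asks only that *some* convex combination of the gradients be small, and the learner need not know which one. This freedom might make the dual variables unnecessary, which leads to two questions:

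- *For which divergences can robust Pareto solutions be learned from a bounded number of samples per objective?*
- *When a bounded number is not enough, how many are needed?*

We answer the first question completely, and the second up to logarithmic factors for the standard divergences.

**Our Contributions**

1. We prove that the required number is one for KL, two for contaminated KL, and infinite otherwise (Theorem 4.1). The global smoothness assumption of Yang et al. (2026) excludes both finite cases.
2. We separate Pareto solutions from scalarization. Under KL, Pareto stationarity needs one sample per objective, while the equally weighted sum needs exponentially many in $1/\lambda$ (Theorem 4.3).
3. We give a debiased method for nonconvex losses and matching lower bounds against all algorithms (Theorems 5.2 and 5.3). Table 1 shows that $\chi^2$ and smoothed CVaR, which existing DR-MOO theory treats alike, are exponentially far apart.

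**Table 1.** Optimal samples per objective for small $\epsilon$, with fixed dimension and $m=\lceil\epsilon^{-3}\rceil$ objectives. Here $\kappa$ bounds the spread of each loss.

| Divergence | $(f^*)'(t)$ | Samples per objective |
|---|---|---|
| KL | $e^t$ | $1$ |
| Contaminated KL, $\kappa/\lambda$ large | $1-\gamma+\gamma e^t$, $0<\gamma<1$ | $2$ |
| Smoothed CVaR | $e^t/(1-\alpha+\alpha e^t)$, $0<\alpha<1$ | $\Theta(\log(1/\epsilon))$ |
| Cressie–Read, $1<q<2$, $\kappa>\lambda$ | $(1+t)_+^{1/(q-1)}$ | $\tilde\Theta(\epsilon^{-2(q-1)})$ |
| $\frac12\chi^2$, $\kappa>\lambda$ | $(1+t)_+$ | $\tilde\Theta(\epsilon^{-2})$ |
| $\frac12\chi^2$, $\kappa\le\lambda$ | $(1+t)_+$ | at most $2$ |

## 2 Related Works

**Distributionally robust optimization (DRO).** Levy et al. (2020) bound the bias of minibatch DRO and reduce its cost by multilevel Monte Carlo, which occasionally draws a very large batch. Jin et al. (2021) analyze the nonconvex dual problem. Duchi and Namkoong (2021) and Li (2026) study how the divergence affects sample complexity for a single distribution. It is classical that the KL-penalized risk is a monotone function of one expectation (see Ben-Tal and Teboulle, 2007), and our KL estimator is tilted empirical risk minimization (Li et al., 2021) on the pooled data. Our main contribution is the converse, for every sample size and every algorithm.

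**Gradient-balancing methods in MOO.** Double sampling removes the bias of stochastic preference updates (Chen et al., 2023; Xiao et al., 2023). Yang et al. (2026) replace it by clipping and large batches. Zhuo et al. (2026) add variance reduction and obtain $\mathcal O(\epsilon^{-3})$ samples per objective under generalized smoothness. These bounds are dimension-free, but they do not decrease with $m$.

**Incidental parameters.** The dual variables are incidental parameters in the sense of Neyman and Scott (1948). The closest analogue of our classification is Chamberlain's (2010) theorem, which singles out the logistic link in two-period binary panels. Our debiased method follows the principle of higher-order orthogonalization with sample splitting (Mackey et al., 2018; Bonhomme et al., 2024). Related corrections appear in conditional stochastic optimization (He and Kasiviswanathan, 2023).

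**Moment matching.** Lower bounds from priors with equal moments go back to Lepski et al. (1999) and Cai and Low (2011). Tian et al. (2017) use them for many small samples. Such arguments separate two averages, whereas a Pareto lower bound must separate convex hulls. This leads to sign representation by polynomials, whose link with rational functions is familiar in complexity theory (Beigel et al., 1995; Sherstov, 2013).

## 3 DR-MOO with Few Samples per Objective

**Assumption 3.1.** The function $f:[0,\infty)\to(-\infty,\infty]$ is closed and convex, is finite near $1$, and has $f(1)=0$. Its conjugate is finite and differentiable, and $\psi=(f^*)'$ is locally Lipschitz.

If $f$ is not finite near $1$, only $\mathbb Q=\mathbb P^i$ has finite divergence. Thus every nontrivial divergence allowed by Yang et al. (2026) is covered, as is KL. The function $\psi$ is nonnegative and nondecreasing, with $\psi(-\infty)<1<\psi(\infty)$. Adding a multiple of $t-1$ to $f$ leaves $D_f$ unchanged, so we normalize $\psi(0)=1$.

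**Assumption 3.2.** For all $i,\theta,\xi,\xi'$:

- $\ell^i(\cdot;\xi)$ is $G$-Lipschitz and $L$-smooth;
- $|\ell^i(0;\xi)|\le\kappa$ and $|\ell^i(\theta;\xi)-\ell^i(\theta;\xi')|\le\kappa$;
- $\langle\nabla\ell^i(\theta;\xi),\theta\rangle\ge0$ if $\|\theta\|\ge R$.

The losses may be nonconvex. These conditions imply the loss assumptions of Yang et al. (2026), so our lower bounds also hold in their setting. Positive constants $c,C$ may change between occurrences. They depend only on $f,\lambda,G,L,\kappa,R$.

### 3.1 Dual Formulation and Minimax Error

Fix $i$ and $\theta$. Write $x=\ell^i(\theta;\xi)/\lambda$ and $g=\nabla\ell^i(\theta;\xi)$, and define

$$h(\eta)=\mathbb E\,\psi(x-\eta)-1,\qquad A(\eta)=\mathbb E[\psi(x-\eta)g].$$

The optimal dual variable, in units of $\lambda$, is a root $\eta^*$ of $h$. A root exists between $\inf x$ and $\sup x$, and all roots give the same worst-case density $\psi(x-\eta^*)$. We use the standard facts (Jin et al., 2021; Yang et al., 2026)

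$$\nabla\phi^i(\theta)=A(\eta^*),\qquad \|A(\eta)-\nabla\phi^i(\theta)\|\le G|h(\eta)|. \tag{1}$$

The inequality holds because $\psi(x-\eta)-\psi(x-\eta^*)$ has constant sign.

If $x$ changes uniformly by at most $d\le1$, monotonicity gives a new root within $d$ of the old one. The density therefore changes by at most $Cd$. In particular, each $\phi^i$ is $L_0$-smooth for a constant $L_0$.

A learner receives $N$ independent samples from each $\mathbb P^i$, independently across objectives. It sees the sampled loss functions in full and returns $\hat\theta$. Let $\mathcal W$ be the probability simplex.

**Definition 3.3.** The Pareto-stationarity error and its minimax value are

$$\mathrm{PS}(\theta)=\min_{w\in\mathcal W}\|\nabla\Phi(\theta)w\|,\qquad \mathcal R(m,N)=\inf_{\hat\theta}\ \sup\ \mathbb E\,\mathrm{PS}(\hat\theta).$$

The infimum is over all randomized learners, and the supremum is over instances satisfying Assumption 3.2. Let $N^\star(f)$ be the least $N\ge1$ such that $\mathcal R(m,N)\to0$ as $m\to\infty$ for every choice of $n,\lambda,G,L,\kappa,R$. Set $N^\star(f)=\infty$ if there is no such $N$.

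## 4 Divergences That Allow Bounded Sample Sizes

For $0<\gamma\le1$, the *$\gamma$-contaminated KL divergence* allows only shifts $\mathbb Q=(1-\gamma)\mathbb P+\gamma\mathbb Q'$ and charges $\gamma\,\mathrm{KL}(\mathbb Q'|\mathbb P)$. It is the $f$-divergence with

$$\psi(t)=1-\gamma+\gamma e^t. \tag{2}$$

The case $\gamma=1$ is KL.

**Theorem 4.1 (One, two, or infinity).** *Under Assumption 3.1,*

$$
N^\star(f)=\begin{cases}1&\text{if }D_f\text{ is a positive multiple of KL},\\ 2&\text{if }D_f\text{ is a positive multiple of contaminated KL with }\gamma<1,\\ \infty&\text{otherwise.}\end{cases}
$$

*More precisely:*

*(a) In the first two cases, $\mathcal R(m,N)\le C\sqrt{n\log(2mN)/(mN)}$ for all $N\ge N^\star(f)$.*

*(b) If $1\le N<N^\star(f)$, there is a dimension $n\le2N+1$ in which $\inf_m\mathcal R(m,N)>0$ whenever $\kappa/\lambda$ is large enough. This holds even for convex losses.*

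For convex losses, the same classification holds for approximate Pareto optimality. Let $\mathrm{Gap}(\theta)=\sup_{\theta'}\min_i[\phi^i(\theta)-\phi^i(\theta')]$. A step along the negative minimum-norm gradient combination gives $\mathrm{Gap}\ge\mathrm{PS}^2/(2L_0)$. Conversely, convexity gives $\mathrm{Gap}\le2R\cdot\mathrm{PS}$ on the ball of radius $R$, where the estimator in (a) lies.

The proof also shows that clipping or normalizing a fixed batch cannot replace the dual variable, even for one objective.

**Corollary 4.2.** *Let $1\le N<N^\star(f)$. In some dimension $n\le2N+1$, no function of $N$ sampled losses and gradients has expectation equal to a positive multiple of the robust gradient for every finitely supported nominal distribution. This holds even if the multiple may depend on the distribution.*

The finite cases rely on the freedom to choose $w$. Let $\bar\phi=\frac1m\sum_i\phi^i$, and define $\mathcal R_{\rm avg}$ like $\mathcal R$, with $\|\nabla\bar\phi(\hat\theta)\|$ in place of $\mathrm{PS}(\hat\theta)$.

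**Theorem 4.3 (Scalarization is harder).** *For the divergence (2) and every $N\ge1$,*

$$\liminf_{m\to\infty}\mathcal R_{\rm avg}(m,N)\ge c_0\,\gamma\,\tanh^N\!\big(\kappa/(8\lambda)\big),$$

*where $c_0>0$ depends only on $G,L,\kappa,R$.*

Since $\mathcal R_{\rm avg}\ge\mathcal R$, the two theorems show that no divergence permits learning $\bar\phi$ from bounded samples. For KL with $\kappa\ge3\lambda$, accuracy $\epsilon$ requires $N\ge\frac14e^{\kappa/(4\lambda)}\log(c_0/\epsilon)$ even as $m\to\infty$. Pareto stationarity requires $N=1$.

### 4.1 Proof Overview

The proofs are in Appendices B–D. They rest on three ideas.

- **Preferences absorb denominators.** Under (2), the robust gradient is a ratio of polynomials in the nominal distribution. Its denominator is positive, so it can serve as an unknown preference weight. Only the numerator has to be estimated.
- **Learnability forces rationality.** If $N$ samples suffice, duality gives polynomials that certify the signs of the robust gradient. One such certificate does not imply rationality: $y+p^{1/3}z$ has the same sign as $y^3+pz^3$. We use $n+1$ hypotheses arranged as a simplex. An irrational gradient then forces a nonzero certificate to have $n$ distinct factors, which is impossible when $n>2N$.
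- **Rationality forces an exponential.** The nominal distributions sharing one dual variable form a hyperplane. If the worst-case density is rational, these hyperplanes have a common intersection. This yields a differential equation whose only admissible solutions are (2), up to scale.

## 5 Debiased Clipped Descent

When $N^\star(f)=\infty$, the sample size must grow as $\epsilon$ decreases. The growth is controlled by the smoothness of $\psi$.

**Definition 5.1.** Every $f$ has order $1$. For $1<s<\infty$, it has *order $s$* if $\psi'>0$ wherever $\psi>0$, and $\psi$ has $\lceil s\rceil-1$ derivatives, the last locally Hölder with exponent $s-\lceil s\rceil+1$. For $s=\infty$, the derivative condition is replaced by real analyticity.

Smoothed CVaR has order $\infty$. The Cressie–Read divergence with $1<q\le2$ has order $1/(q-1)$.

Given a pilot estimate $\hat\eta$, let $\psi_x(u)$ be the Taylor polynomial of $u\mapsto\psi(x-\hat\eta-u)$ at $0$, of degree $\lceil s\rceil-1$. For $s=\infty$, use the holomorphic extension of this function. Put

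$$\tilde h(u)=\mathbb E\,\psi_x(u)-1,\qquad \tilde A(u)=\mathbb E[\psi_x(u)g].$$

We estimate $\tilde A$ at the root of $\tilde h$ through a contour integral. Draw $u$ uniformly from a complex circle $|u|=r_0$. From $J+2$ independent minibatches, form sample means $\hat A,\hat h',\hat h_1,\dots,\hat h_J$ of $\tilde A(u),\tilde h'(u),\tilde h(u),\dots,\tilde h(u)$. Set

$$Y=-\operatorname{Re}\Big[\frac{\hat A\,\hat h'}{\bar D}\sum_{j=0}^J\prod_{l=1}^j\Big(1+\frac{\hat h_l}{\bar Du}\Big)\Big],\qquad \bar D=\max_{|t|\le\kappa/\lambda}\psi'(t). \tag{3}$$

The sum is a standard Neumann-series estimate of a reciprocal. For $s=1$, use $Y=\psi(x-\hat\eta)g$ from one sample instead.

**Algorithm 1: Debiased Clipped Descent for DR-MOO**

1. Split each objective's data into a pilot half and $K=\Theta(N/J)$ blocks, where $J=\lceil C\log(1/\epsilon)\rceil$. Each block holds $J+2$ minibatches of constant size $B$. Draw one $u$ per block, and set $\theta=0$.
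2. Repeat at most $\lceil C\epsilon^{-2}\rceil$ times:
   - For each objective, let $\hat\eta$ be a root of the pilot version of $h$ between its smallest and largest pilot values of $x$.
   - Compute $Y$ on each block and clip it to norm $1/\epsilon$. Let $\hat v(\theta)$ be the average of these $mK$ vectors.
   - Stop if $\|\hat v(\theta)\|\le C\epsilon$. Otherwise replace $\theta$ by the point of $\frac{\epsilon}{L_0\sqrt n}\mathbb Z^n$ nearest to $\theta-\hat v(\theta)/L_0$.
3. Return $\theta$.

### 5.1 Convergence Analysis

**Theorem 5.2 (Convergence of Algorithm 1).** *Let Assumptions 3.1 and 3.2 hold, let $f$ have order $s\in[1,\infty]$, and let $\epsilon,\delta\in(0,\frac12)$. With suitable constants in Algorithm 1, if*

$$N\ge C\log\frac1\epsilon\,\Big(\epsilon^{-2/s}+\frac{n\log(1/\epsilon)+\log(1/\delta)}{m\epsilon^2}\Big),$$

*then $\mathrm{PS}(\hat\theta)\le\|\nabla\bar\phi(\hat\theta)\|\le C\epsilon$ with probability at least $1-\delta$.*

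The dimension and the confidence enter only through the term divided by $m$. The next theorem shows that both terms are necessary, even for Pareto stationarity.

**Theorem 5.3 (Lower bounds).** *The following hold for all $n,m,N\ge1$, even for convex losses.*

*(a) For every $f$, $\mathcal R(m,N)\ge c/\sqrt{mN}$.*

*(b) For smoothed CVaR, $\mathcal R(m,N)\ge e^{-CN}$.*

*(c) If $\psi(t)=(1+t)_+^s$ with $s\ge1$ and $\kappa>\lambda$, then*

$$\mathcal R(m,N)\ge \frac{c}{k\,(Nk)^{s/2}},\qquad k=\min\{N+1,\lceil\log_2 2m\rceil\}.$$

In case (c), the optimal sample size in fixed dimension is therefore $\tilde\Theta(\epsilon^{-2/s}+1/(m\epsilon^2))$, where logarithms of $m$ and $1/\epsilon$ are hidden. For $\chi^2$, each objective needs $\Omega(\epsilon^{-2}/\log^3 2m)$ samples, nearly as many as if it were alone. The condition $\kappa>\lambda$ is sharp for $\chi^2$ (Appendix C.1). Theorems 5.2 and 5.3 are proved in Appendices E and F.

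## 6 Conclusion

The divergence decides whether robust objectives can pool their data. KL and contaminated KL permit full pooling, because Pareto weights absorb their normalizing constants. No other divergence does so at all robustness levels. Smoothed CVaR loses only a logarithmic factor, while $\chi^2$ with a small penalty loses almost the entire benefit of having many tasks.

## References

- Achieser (1956). *Theory of Approximation.* Ungar.
- Anselone and Korevaar (1964). Translation invariant subspaces of finite dimension. *Proc. AMS.*
- Baxter (2000). A model of inductive bias learning. *JAIR.*
- Beigel, Reingold and Spielman (1995). PP is closed under intersection. *JCSS.*
- Ben-Tal and Teboulle (2007). An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance.*
- Bonhomme, Jochmans and Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
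- Cai and Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics.*
- Chamberlain (2010). Binary response models for panel data: identification and information. *Econometrica.*
- Chen, Fernando, Ying and Chen (2023). Three-way trade-off in multi-objective learning. *NeurIPS.*
- Duchi and Namkoong (2021). Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics.*
- He and Kasiviswanathan (2023). Debiasing conditional stochastic optimization. arXiv:2304.10613.
- Jin, Zhang, Wang and Wang (2021). Non-convex distributionally robust optimization: non-asymptotic analysis. *NeurIPS.*
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *PTRF.*
- Levy, Carmon, Duchi and Sidford (2020). Large-scale methods for distributionally robust optimization. *NeurIPS.*
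- Li, Beirami, Sanjabi and Smith (2021). Tilted empirical risk minimization. *ICLR.*
- Li (2026). Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855.
- Mackey, Syrgkanis and Zadik (2018). Orthogonal machine learning: power and limitations. *ICML.*
- Neyman and Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica.*
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability.*
- Sherstov (2013). The intersection of two halfspaces has high threshold degree. *SIAM J. Computing.*
- Tian, Kong and Valiant (2017). Learning populations of parameters. *NeurIPS.*
- Xiao, Ban and Ji (2023). Direction-oriented multi-objective learning. *NeurIPS.*
- Yang, Zhuo, Chen, Huang and Zhou (2026). From dual tracking to clipping: provably faster distributionally robust multi-objective optimization. arXiv:2605.05660.
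- Zhuo, Yang and Zhou (2026). ClipVR-MGDA: optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134.

# Appendix

## A Limitations and Future Work

Our upper bounds use Assumption 3.2, which is stronger than bounded loss variance. They count distinct samples rather than gradient evaluations, and their pooled term depends on the dimension. The constants for (2) can be exponential in $1/\lambda$. The two-sample estimator is defined by a fixed-point argument, and we do not claim that it is efficiently computable. The logarithmic gaps in Table 1 remain open. So does the classification when the dimension or the ratio $\kappa/\lambda$ is fixed in advance.

## B Hard Instances and Reduction to Testing

An *atom* is a pair $(x,g)\in\mathbb R\times\mathbb R^n$ with $\|g\|\le1$. We call $g$ its *mark*. Let $H$ be the Huber function with $H(0)=0$ and $\nabla H(z)=\min\{L,G/\|z\|\}z$. For $0<\sigma\le\min\{R,G/(3L)\}$, give the atom the loss

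$$\ell(\theta;x,g)=\lambda x+H(\theta+\sigma g)-H(\sigma g).$$

This loss is convex, equals $\lambda x$ at $0$, and satisfies the first and third parts of Assumption 3.2. Two such losses differ by at most $\lambda|x-x'|+3G\sigma$. Hence the whole assumption holds for small $\sigma$, provided the values of $x$, together with $0$, lie in an interval of length less than $\kappa/\lambda$.

For a finitely supported law $P$ on atoms, let $\eta_P$ be its dual root and $\phi_P$ its robust objective. Define

$$T(P)=\mathbb E_P[\psi(x-\eta_P)g],\qquad\text{so that }\|T(P)\|\le1.$$

If $\|\theta\|\ge2\sigma$, every atom satisfies

$$\langle\nabla\ell,\theta/\|\theta\|\rangle\ge\min\{L\sigma,G/3\}=L\sigma. \tag{4}$$

Every convex combination of robust gradients then has norm at least $L\sigma$.

If $\|\theta\|\le2\sigma$, the loss equals $\frac L2\|\theta\|^2+\lambda x+L\sigma\langle g,\theta\rangle$. Stability of the worst-case density gives

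$$\nabla\phi_P(\theta)=L\theta+L\sigma\big(T(P)+\mathcal O(\sigma^2)\big). \tag{5}$$

We call the marks *scalar* if they are multiples of $e_1$, and then treat $g$ and $T$ as numbers. In this case $\phi_P(\theta)-\frac L2\|\theta\|^2$ is a convex function of $\theta_1$ alone on $\|\theta\|\le2\sigma$. On this ball,

$$\partial_1\phi_P(\theta)\ge L\sigma T(P)\ \text{ if }\theta_1\ge0,\qquad \partial_1\phi_P(\theta)\le L\sigma T(P)\ \text{ if }\theta_1\le0. \tag{6}$$

For a prior $\pi$ on laws, write $M_\pi=\mathbb E_{P\sim\pi}P^{\otimes N}$. If the $m$ nominal distributions are drawn independently from $\pi$, the data have law $M_\pi^{\otimes m}$.

**Lemma B.1.** *Let the marks be scalar, and let $\pi_\pm$ be supported on $\{\pm T\ge a\}$ with $a>0$. If $\mathrm{TV}(M_{\pi_+}^{\otimes m},M_{\pi_-}^{\otimes m})\le\frac12$, then $\mathcal R(m,N)\ge L\sigma a/4$.*

*Proof.* Either $\hat\theta_1\ge0$ has probability at least $\frac14$ under $\pi_+$, or $\hat\theta_1\le0$ does under $\pi_-$. On that event, (4) and (6) give $\mathrm{PS}(\hat\theta)\ge L\sigma a$. ∎

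Put $v_i=e_i$ for $1\le i\le n$, $v_0=-\sum_ie_i$, and $T_i=\langle v_i,T\rangle$. An *$N$-obstruction* is a list of finitely supported priors $\pi_0,\dots,\pi_n$ such that $\pi_i$ is supported on $\{T_i>0\}$ and all the $M_{\pi_i}$ coincide.

**Lemma B.2.** *An $N$-obstruction in dimension $n$ implies $\inf_m\mathcal R(m,N)>0$ in that dimension, for all large $\kappa/\lambda$.*

*Proof.* Let $a>0$ be a lower bound for $T_i$ on the support of $\pi_i$, for all $i$. By (5), for small $\sigma$, every $P$ in that support satisfies

$$\langle v_i,\nabla\phi_P(\theta)\rangle\ge L\langle v_i,\theta\rangle+L\sigma a/2\qquad(\|\theta\|\le2\sigma).$$

The output has the same law under all the priors. Since $\sum_iv_i=0$, some event $\langle v_i,\hat\theta\rangle\ge0$ has probability at least $1/(n+1)$. Under $\pi_i$, this event implies $\mathrm{PS}(\hat\theta)\ge L\sigma\min\{1,a/(2\sqrt n)\}$, which does not depend on $m$. ∎

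**Lemma B.3 (Alternation).** *Let $P_p=(1-p)P'+pP''$ have scalar marks. Suppose $T(P_p)$ alternates in sign, with modulus at least $a>0$, at points $p_0<\dots<p_k$ of $[0,1]$. There are priors $\pi_\pm$ on these laws, supported on $\{\pm T\ge a\}$, such that:*

*(i) $M_{\pi_+}=M_{\pi_-}$ if $k>N$;*

*(ii) $\mathrm{TV}(M_{\pi_+},M_{\pi_-})\le2^{-k}$ if $p_0\in[\frac14,\frac34]$ and $(p_k-p_0)^2\le k/(90N)$.*

*Proof.* The divided-difference weights $1/\prod_{j\ne l}(p_l-p_j)$ alternate in sign and annihilate polynomials of degree below $k$. Their normalized positive and negative parts are priors with the required supports and equal moments below order $k$. Since $P_p^{\otimes N}$ has degree at most $N$ in $p$, (i) follows.

For (ii), let $S=d(P''-P')/dP_{p_0}$ and $W=p_k-p_0$. Under $P_{p_0}$ we have $\mathbb ES=0$ and $\mathbb ES^2\le8$. Expand the likelihood ratio $\prod_{t\le N}(1+(p-p_0)S_t)$. Products over distinct subsets of the samples are orthogonal, and the terms of degree below $k$ cancel between the priors. Therefore

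$$4\,\mathrm{TV}^2\le\sum_{j\ge k}\binom Nj(8W^2)^j\le\sum_{j\ge k}\Big(\frac{8eNW^2}{k}\Big)^j\le\frac43\,4^{-k}.\qquad∎$$

## C Proof of Theorem 4.1 and Corollary 4.2

### C.1 One or Two Samples Suffice

We use the following Bernstein inequality (Pinelis, 1994). If $X_j$ are independent centered vectors in a Hilbert space, with $\|X_j\|\le a$ and $\sum_j\mathbb E\|X_j\|^2\le V$, then

$$\Pr\Big(\Big\|\sum_jX_j\Big\|>t\Big)\le2\exp\Big(-\frac{t^2}{2V+2at/3}\Big). \tag{7}$$

A constant factor in $D_f$ can be absorbed into $\lambda$, so assume (2). The dual root satisfies $e^{\eta^*}=Z_i(\theta):=\mathbb Ee^x$. For two independent samples of objective $i$, (1) gives

$$\mathbb E\big[e^{x_1}\big(\gamma g_1+(1-\gamma)g_2\big)\big]=Z_i(\theta)\nabla\phi^i(\theta). \tag{8}$$

When $\gamma=1$, the second sample is not used. Let $\hat v(\theta)$ average the expression in brackets over all objectives and over $\lfloor N/2\rfloor$ disjoint pairs, or over $N$ single samples if $\gamma=1$.

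The field $\hat v$ is continuous, and $\langle\hat v(\theta),\theta\rangle\ge0$ on $\|\theta\|=R$. By Brouwer's theorem it has a zero $\hat\theta$ in the ball of radius $R$.

On this ball $|\ell^i|\le\kappa+GR$. Hence the summands are uniformly bounded and Lipschitz, and $Z_i\ge c$. Applying (7) on a $1/(mN)$-net gives

$$\mathbb E\sup_{\|\theta\|\le R}\Big\|\hat v(\theta)-\frac1m\sum_iZ_i(\theta)\nabla\phi^i(\theta)\Big\|\le C\sqrt{\frac{n\log(2mN)}{mN}}.$$

Taking $w_i\propto Z_i(\hat\theta)$ proves part (a).

The same proof gives the last row of Table 1. If $\psi(t)=(1+t)_+$ and $\kappa\le\lambda$, then $\eta^*=\mathbb Ex$. The vector $(1+x_1-x_2)g_1$ is unbiased for the robust gradient and is a nonnegative multiple of $g_1$.

### C.2 One Sample Does Not Suffice When $\gamma<1$

Let $P$ be uniform on the atoms $(0,-\frac12-d)$ and $(1,\frac12-d)$. The worst-case law puts more than half its mass on the second atom, so $T(P)>0$ for small $d>0$. Note that $\mathbb E_Pg=-d$.

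Let $P'$ be the point mass at $(b,d')$ with $d'>0$, so that $T(P')>0$. As $b\to\infty$,

$$T\big(\tfrac12(P+P')\big)\to(1-\gamma)\frac{d'-d}2+\gamma d',$$

which is negative for small $d'$. For large $b$, the uniform prior on $\{P,P'\}$ and the point mass at their midpoint thus form a $1$-obstruction in dimension one.

### C.3 A Rationality Lemma

**Lemma C.1.** *Let $\rho$ be real analytic on an open disc $O\subset\mathbb R^2$. For $y,z\in\mathbb R^n$ and $0\le i\le n$, put $T_i=\langle v_i,y+\rho(p)z\rangle$. Let $V_0,\dots,V_n$ be real polynomials in $(p,y,z)$, not all zero, of degree less than $n$ in $(y,z)$. Suppose that, for $p\in O$ and $(y,z)$ in a fixed neighborhood of $0$,*

$$\sum_iV_i=0,\qquad V_i\ge0\ \text{ wherever }T_i>0. \tag{9}$$

*Then $\rho$ is a rational function.*

*Proof.* **Step 1: factor out $T_i$.** Let $j$ be the lowest degree in $(y,z)$ occurring in any $V_i$. Replace each $V_i$ by its homogeneous part of degree $j$. Scaling $(y,z)$ toward $0$ shows that (9) now holds for all $(y,z)$.

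If $j$ were even, every $V_i$ would be nonnegative everywhere, and all would vanish because they sum to zero. So $j$ is odd, and $V_iT_i\ge0$. For each $p\in O$, it follows that $V_i=T_iU_i$, where $U_i\ge0$ is a polynomial in $(y,z)$.

**Step 2: find a second factor.** For $1\le i\le n$, substitute $y_i=-Xz_i$ in $V_i$ and expand in the remaining $y$ and $z$ variables. The coefficients are polynomials in $(p,X)$ that vanish at $X=\rho(p)$. They are not all zero, since some $V_i$ with $i\ge1$ is nonzero.

Analytic functions on $O$ form an integral domain. Hence $\rho$ is algebraic over $\mathbb R(p)$. Its minimal polynomial $\mu$, taken irreducible in $\mathbb R[p,X]$, divides all these coefficients by Gauss's lemma.

Suppose that $\rho$ is not rational, so $\deg_X\mu\ge2$. Fix $p\in O$ at which the leading coefficient and discriminant of $\mu$ are nonzero and some $V_i(p,\cdot)$ is nonzero. Then $\mu(p,\cdot)$ has a complex root $\rho'\ne\rho(p)$. For each $i\ge1$, the polynomial $V_i(p,\cdot)$ vanishes on $y_i=-\rho'z_i$. Thus $U_i$ is divisible over $\mathbb C$ by

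$$y_i+\rho'z_i=T_i+\beta z_i,\qquad\beta=\rho'-\rho(p)\ne0.$$

**Step 3: count factors.** Use $T=(T_1,\dots,T_n)$ and $z$ as coordinates. Let $j'$ be the lowest degree in $T$ occurring in any $U_i$, and let $\bar U_i$ be the part of $U_i$ of degree $j'$ in $T$. These polynomials are not all zero. Scaling $T$ toward $0$ gives

$$\bar U_i\ge0,\qquad\sum_{i=0}^nT_i\bar U_i=0.$$

The lowest part of a product is the product of the lowest parts. By Step 2, $z_l$ therefore divides $\bar U_l$ for each $l\ge1$.

Fix $l\ge1$ and a real vector $z$ with $z_l=0$. Then $\sum_{i\ne l}T_i\bar U_i=0$. The $n$ forms $T_i$ with $i\ne l$ are linearly independent, so they are all positive on an open set. Every $\bar U_i(\cdot,z)$ vanishes on that set, and hence vanishes identically.

Thus every $\bar U_i$ is divisible by $z_1\cdots z_n$. Since their degrees are less than $n$, they are all zero, a contradiction. ∎

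### C.4 All Other Divergences Have Obstructions

Fix $N$, and suppose there is no $N$-obstruction in any dimension $n\le2N+1$. We show that $\psi$ has the form (2), up to a rescaling of its argument.

**Step 1: the translates of $\psi$ span a finite-dimensional space.** Suppose they do not, and put $k=N+1$. There are points $x_0,\dots,x_k$ and $\eta_0,\dots,\eta_k$ for which the matrix $(\psi(x_j-\eta_l))$ is invertible. Let $\nu$ be uniform on atoms $(x_j,g_j)$ with scalar marks to be chosen, and set

$$P_p=(1-\tau)\big[(1-p)\delta_{(-b,0)}+p\,\delta_{(b,0)}\big]+\tau\nu. \tag{10}$$

Take $b$ large and then $\tau>0$ small. For every $l$, the quantity $\mathbb E_{P_p}\psi(x-\eta_l)$ is then below $1$ at $p=0$ and above $1$ at $p=1$. So $\eta_l$ is a dual root at some $p_l\in(0,1)$ that does not depend on the marks, and

$$T(P_{p_l})=\frac{\tau}{k+1}\sum_j\psi(x_j-\eta_l)g_j.$$

By invertibility, the marks can produce any sign pattern. In particular the $p_l$ are distinct, and the signs can be made to alternate in their increasing order. Lemma B.3(i) gives an obstruction in dimension one, a contradiction.

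A continuous function whose translates span a finite-dimensional space is an exponential polynomial (Anselone and Korevaar, 1964). Hence $\psi$ is analytic. Being nondecreasing and nonconstant, it is strictly increasing.

**Step 2: the worst-case density is rational.** Fix distinct $x_1,x_2,x_3$, and let $x$ take these values with probabilities $p=(p_1,p_2,p_3)$. The dual root $\eta(p)$ is unique and continuous. Its level sets lie in lines, so it is nonconstant on every open set. The zeros of $\psi'$ are isolated. The implicit function theorem therefore gives a disc $O$ in the open simplex on which $\eta$ is analytic.

Take $n=2N+1$ and $\|y\|_\infty,\|z\|_\infty<1/(2n)$. Let $x,Y,Y'$ be independent, with

$$\Pr(Y=\pm e_i/2)=\tfrac1{2n}\pm y_i,\qquad\Pr(Y'=\pm e_i/2)=\tfrac1{2n}\pm z_i.$$

Let $P_{p,y,z}$ be the law of the atom $(x,\,Y+Y'\mathbf 1\{x=x_1\})$. Then

$$T(P_{p,y,z})=y+\rho(p)z,\qquad\rho(p)=p_1\psi(x_1-\eta(p)).$$

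Let $\mathcal V$ be the space of polynomials of degree at most $N$ in $(p_1,p_2)$ and at most $2N$ in $(y,z)$. It contains the probability of every event under $P_{p,y,z}^{\otimes N}$. Let $K_i\subset\mathcal V^*$ be the convex cone generated by evaluations at parameters with $p\in O$ and $T_i>0$. These parameters form a nonempty open set, so $K_i$ has nonempty interior.

Suppose the interiors of the $K_i$ intersect. They then share a nonzero functional, which we normalize to take the value $1$ on the constant $1$. For each $i$, this functional is a finite convex combination of evaluations in $\{T_i>0\}$. These combinations form an $N$-obstruction, contrary to assumption.

Thus the open convex cone $\prod_i\operatorname{int}K_i$ misses the diagonal of $(\mathcal V^*)^{n+1}$. A separating functional vanishes on the diagonal and is nonnegative on $\prod_iK_i$. It is a nonzero tuple $(V_0,\dots,V_n)$ satisfying (9). By Lemma C.1, $\rho$ is rational on $O$, and so is $\psi(x_1-\eta(p))$.

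**Step 3: any three translates of $\psi-1$ are linearly dependent.** Put $u=\psi-1$. Write $\psi(x_1-\eta(p))=F_1(p)/F_2(p)$ with coprime homogeneous polynomials of equal degree. For $\eta$ in the interval $\eta(O)$, consider the real projective line

$$\Lambda_\eta=\Big\{p:\sum_{j=1}^3p_j\,u(x_j-\eta)=0\Big\}.$$

The identity $F_1=\psi(x_1-\eta)F_2$ holds on the segment $\Lambda_\eta\cap O$, and hence on the whole line.

Any two projective lines meet. Since $\psi$ is injective, a common point of $\Lambda_\eta$ and $\Lambda_{\eta'}$ with $\eta\ne\eta'$ satisfies $F_1=F_2=0$. By Bézout's theorem there are finitely many such points. One of them, say $p^0$, therefore lies on uncountably many of the lines. Analyticity gives $\sum_jp^0_j\,u(x_j-\eta)=0$ for all real $\eta$.

**Step 4: solve for $\psi$.** The points $x_1,x_2,x_3$ were arbitrary, so the translates of $u$ span a space of dimension at most two. This space is closed under pointwise limits. It therefore contains $u'$ and the constant $u(-\infty)\in[-1,0)$.

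Since $1$ and $u$ are independent, $u'=a_0+a_1u$ for some constants $a_0,a_1$. The function $u$ is nonconstant and bounded at $-\infty$, which forces $a_1>0$. Using $u(0)=0$, we obtain

$$\psi(t)=1-\gamma+\gamma e^{a_1t},\qquad\gamma=-u(-\infty)\in(0,1].$$

Thus $D_f$ is a positive multiple of contaminated KL.

Together with Appendix C.2, this gives an $N$-obstruction in every negative case of Theorem 4.1. Lemma B.2 completes the proof of the theorem. ∎

**Proof of Corollary 4.2.** Suppose such a function exists, and apply it at $\theta=0$ to the instances of an $N$-obstruction. There the robust gradient is $L\sigma T(P)$. Let $\bar v$ be the mean of the function under the common law $M_{\pi_i}$. Averaging over $\pi_i$ gives $\langle v_i,\bar v\rangle>0$ for every $i$. This contradicts $\sum_iv_i=0$. ∎

## D Proof of Theorem 4.3

Take $b=\kappa/(2\lambda)$ and $\sigma=\min\{R,G/(3L),\kappa/(6G)\}$. Let $P_p$ put mass $1-p$ on $(0,g_0)$ and mass $p$ on $(b,g_0+1)$, where $g_0\in[-1,0]$. Then $T(P_p)=g_0+Q(p)$, with

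$$Q(p)=(1-\gamma)p+\gamma\,\frac{pe^b}{1-p+pe^b}.$$

For $a>1$, the best uniform approximation of $1/(a-t)$ on $[-1,1]$ by polynomials of degree at most $N$ has error $(a-\sqrt{a^2-1})^N/(a^2-1)$. This is Chebyshev's formula (see Achieser, 1956). Substitute $t=1-2p$ and $a=\coth(b/2)$. The best approximation error for $Q$ on $[0,1]$ is then

$$E_N=\tfrac\gamma2\tanh^N(b/4).$$

By Hahn–Banach duality, there are priors $\pi_\pm$ on $[0,1]$ with equal first $N$ moments and $\mathbb E_{\pi_+}Q-\mathbb E_{\pi_-}Q=2E_N$. Choose $g_0$ so that $\mathbb E_{\pi_\pm}T=\pm E_N$.

The data have the same law under both priors. Hence $\hat\theta_1\ge0$ has probability at least $\frac12$ under $\pi_+$, or $\hat\theta_1\le0$ does under $\pi_-$. Also $\frac1m\sum_iT(P_{p_i})\to\pm E_N$ in probability. By (4) and (6), $\liminf_m\mathcal R_{\rm avg}\ge L\sigma E_N/2$. The theorem follows with $c_0=L\sigma/4$. ∎

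## E Convergence of Algorithm 1

Fix $\theta$ and one objective, and let $\Delta=|h(\hat\eta)|$ be its pilot error. Note that $|x-\hat\eta|\le\kappa/\lambda$ always holds.

**Lemma E.1.** *There are constants $r_0$, $B$ and $\Delta_0\in(0,\frac12]$ such that, conditionally on any pilot with $\Delta\le\Delta_0$,*

$$\mathbb E\|Y\|^2\le C,\qquad\|\mathbb EY-\nabla\phi^i(\theta)\|\le C(\Delta^s+\epsilon).$$

*Here $\Delta^\infty=0$.*

*Proof.* For $s=1$ this follows from (1), so let $s>1$. By compactness, $\psi'\ge c(\psi-\frac14)$ on $[-\kappa/\lambda,\kappa/\lambda]$. If $\Delta\le\frac12$, the number $D=-\tilde h'(0)$ therefore lies in $[D_0,\bar D]$ for a constant $D_0>0$.

The functions $\psi_x$ and their first two derivatives are uniformly bounded on a fixed complex disc. Choose $r_0$ so small that

$$|\tilde h(u)+Du|\le\Delta+D_0|u|/4\qquad(|u|\le r_0),$$

and take $\Delta_0=\min\{\frac12,D_0r_0/4\}$. By Rouché's theorem, $\tilde h$ has exactly one zero $u_*$ in this disc. It is simple, it is real by symmetry, and $|u_*|\le2\Delta/D_0$. Taylor's theorem gives

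$$|h(\hat\eta+u_*)|+\|\tilde A(u_*)-A(\hat\eta+u_*)\|\le C\Delta^s.$$

By (1), $\|\tilde A(u_*)-\nabla\phi^i(\theta)\|\le C\Delta^s$.

On the circle $|u|=r_0$ we have $|1+\tilde h(u)/(\bar Du)|\le\beta:=1-D_0/(2\bar D)<1$. The residue theorem gives

$$\tilde A(u_*)=\mathbb E_u\Big[\tilde A(u)\tilde h'(u)\frac u{\tilde h(u)}\Big]=-\mathbb E_u\Big[\frac{\tilde A(u)\tilde h'(u)}{\bar D}\sum_{j\ge0}\Big(1+\frac{\tilde h(u)}{\bar Du}\Big)^j\Big].$$

By independence of the minibatches, $\mathbb EY$ is the real part of this series truncated at $J$. The truncation error is at most $C\beta^J\le\epsilon$.

Given $u$, each factor $1+\hat h_l/(\bar Du)$ has second absolute moment at most $\beta^2+C/B$. This is below $1$ for a large constant $B$. Independence and Minkowski's inequality give $\mathbb E\|Y\|^2\le C$. ∎

**Lemma E.2.** *If $N\ge C\epsilon^{-2/s}\log(1/\epsilon)$, there is a constant $C_1$ such that, for each fixed $\theta$,*

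$$\Pr\big(\|\hat v(\theta)-\nabla\bar\phi(\theta)\|>C_1\epsilon\big)\le3\exp\big(-cmN\epsilon^2/\log(1/\epsilon)\big).$$

*Proof.* Put $t=\min\{\Delta_0,\epsilon^{1/s}\}$ and $\zeta=\Delta^2\mathbf 1\{\Delta>t\}$. Let $\bar Y$ be the clipped vector. For every pilot,

$$\|\mathbb E[\bar Y|\hat\eta]-\nabla\phi^i\|\le C(\epsilon+\zeta/\epsilon),\qquad\mathbb E[\|\bar Y\|^2|\hat\eta]\le C(1+\zeta/\epsilon^2). \tag{11}$$

To see this, note that clipping adds bias at most $\epsilon\,\mathbb E\|Y\|^2$. If $\Delta\le t$, apply Lemma E.1. If $t<\Delta\le\Delta_0$, then $\Delta\ge\epsilon$, so the same lemma applies with $\Delta^s\le\Delta\le\zeta/\epsilon$. If $\Delta>\Delta_0$, use $\|\bar Y\|\le1/\epsilon$ and $\zeta\ge\Delta_0^2$.

We next control the pilots. If $h(\hat\eta)>a>0$, then $\hat\eta$ lies to the left of a deterministic point $\eta_a\in[\inf x,\sup x]$ with $h(\eta_a)=a$. The empirical version of $h$ is then nonpositive at $\eta_a$. Hoeffding's inequality and the symmetric argument give $\Pr(\Delta>a)\le2e^{-2c_1Na^2}$ for a constant $c_1$. Integrating this tail and using the lower bound on $N$,

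$$\mathbb Ee^{c_1N\zeta}\le1+4e^{-c_1Nt^2}\le e^{c_1N\epsilon^2/2}.$$

The objectives are independent, so $\frac1m\sum_i\zeta_i\le\epsilon^2$ except with probability at most $e^{-c_1mN\epsilon^2/2}$.

Condition on such pilots. By (11), the mean of $\hat v$ is within $C\epsilon$ of $\nabla\bar\phi$. Its $mK$ summands are independent, have norm at most $1/\epsilon$, and have average second moment at most $C$. By (7), $\hat v$ is within $\epsilon$ of its mean except with probability $2e^{-cmK\epsilon^2}$. Finally, $K\ge cN/\log(1/\epsilon)$. ∎

**Proof of Theorem 5.2.** Put $a=(C_1+1)\epsilon$ and use the stopping threshold $3a$. A ball of radius $C\epsilon^{-2}$ contains at most $(C\epsilon^{-3})^n$ lattice points. By Lemma E.2 and a union bound, with probability at least $1-\delta$ the estimate $\hat v$ is $C_1\epsilon$-accurate at all of them. Work on this event.

Including the rounding error, each step from such a point equals $-(\nabla\bar\phi+E)/L_0$ with $\|E\|\le a$. Each step has length at most a constant, so all iterates stay in the ball. If the algorithm does not stop, then $\|\nabla\bar\phi\|\ge2a$. Smoothness shows that $\bar\phi$ then decreases by at least

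$$\frac{\|\nabla\bar\phi\|^2-\|E\|^2}{2L_0}\ge\frac{3a^2}{2L_0}.$$

Assumption 3.2 gives $\bar\phi(0)-\inf\bar\phi\le GR$. The algorithm therefore stops within $C\epsilon^{-2}$ steps, at a point with $\|\nabla\bar\phi\|\le4a$. ∎

## F Proof of Theorem 5.3

**Part (a).** Let all objectives share one law, with $x=0$ and $g\in\{-1,1\}$ of mean $\pm a$, where $a=1/(4\sqrt{mN})$. Then $T=\pm a$. By Pinsker's inequality the two data laws have total variation distance at most $\frac12$. Apply Lemma B.1.

**A common construction for (b) and (c).** In both cases $\psi'(0)>0$. Consider a finite sum $S(\eta)=\sum_ja_j\psi(x_j-\eta)$, with all $x_j$ in a fixed bounded interval. In (10), let $\nu$ give mass $|a_j|/\|a\|_1$ to the atom $(x_j,\operatorname{sign}a_j)$. The dual equation is

$$(1-\tau)\big[(1-p)\psi(-b-\eta)+p\,\psi(b-\eta)\big]+\tau\,\mathbb E_\nu\psi(x-\eta)=1.$$

At $\tau=\eta=0$, its solution $p$ tends to $\frac12$ as $b\to0$. Fix a small constant $b$, and then small constants $\tau$ and $\bar\eta$. The equation is linear in $p$, with slope bounded away from zero. Its solution $p(\eta)$ therefore lies in $[\frac14,\frac34]$ and is strictly increasing and $C$-Lipschitz on $[0,\bar\eta]$, uniformly in $\nu$. Moreover,

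$$T(P_{p(\eta)})=\tau S(\eta)/\|a\|_1. \tag{12}$$

It remains to construct sums $S$ that alternate in sign.

**Part (b).** Take $2b<\kappa/\lambda$ and $k=N+1$. With $u=e^\eta$ and $v=\alpha e^x/(1-\alpha)$, we have $\psi(x-\eta)=v/(\alpha(u+v))$.

Choose $u_0,\dots,u_k$ equally spaced across $[1,e^{\bar\eta}]$, and $v_0,\dots,v_k$ equally spaced across the image of $x\in[0,b]$. Define

$$S=\prod_{l=1}^k\Big(u-\frac{u_{l-1}+u_l}2\Big)\Big/\prod_{j=0}^k(u+v_j).$$

Since $j!(k-j)!\ge(k/2e)^k$, we have $\prod_{i\ne j}|v_i-v_j|\ge C^{-k}$. Partial fractions therefore express $S$ in the required form with $\|a\|_1\le C^k$.

The values $S(u_l)$ alternate in sign, and the same factorial bound gives $|S(u_l)|\ge C^{-k}$. Now (12) and Lemmas B.3(i) and B.1 give $\mathcal R(m,N)\ge e^{-CN}$.

**Part (c).** Take $1+2b<\kappa/\lambda$ and $r=\lceil s\rceil+2$. Define

$$\beta(z)=\sum_{j=0}^r(-1)^j\binom rj(1-j-z)_+^s.$$

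Then $\beta(0)=1$, and $\beta(z)=0$ for $z\ge1$. For $z\le-2r$, it is an $r$-th difference of $t^s$, so $|\beta(z)|\le C|z|^{s-r}\le Cz^{-2}$. Choose a constant $\Gamma\ge2r$ with $\sum_{l\in\mathbb Z\setminus\{0\}}|\beta(\Gamma l)|\le\frac12$.

With $k$ as in the theorem, put $\omega=c/\sqrt{Nk}$ and $\eta_l=\Gamma l\omega$ for $0\le l\le k$. Let

$$S(\eta)=\omega^s\sum_{l=0}^k(-1)^l\beta\Big(\frac{\eta-\eta_l}\omega\Big)=\sum_{l,j}(-1)^{l+j}\binom rj\psi(x_{lj}-\eta),$$

where $x_{lj}=-1+\eta_l+(1-j)\omega$. Then $\|a\|_1=(k+1)2^r$ and $(-1)^lS(\eta_l)\ge\omega^s/2$.

Since $k\le2N$, a small enough $c$ ensures that

$$\eta_k\le\bar\eta,\qquad |x_{lj}+1|\le b,\qquad (p(\eta_k)-p(0))^2\le k/(90N).$$

All atoms have $x\in[-1-b,b]$, so the instances satisfy Assumption 3.2 for a constant $\sigma$. By (12), $T$ alternates with modulus at least $c\,\omega^s/k$.

Lemma B.3 gives priors whose mixtures coincide if $k=N+1$. Otherwise they are within $2^{-k}\le1/(2m)$ in total variation. In both cases the two data laws are within $\frac12$. Lemma B.1 gives $\mathcal R(m,N)\ge c\,k^{-1}(Nk)^{-s/2}$. ∎
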